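# The Exact Cost of the Pilot in Optimal Subdata Selection for Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a non-linear model the most informative subdata depend on the unknown parameter, so some responses must be spent on a pilot. We determine how many for Poisson regression with $d\ge3$ parameters, when the full data size $N$ grows and the number of labels stays fixed. For normal covariates, matching the D-optimal subdata of size $k$ takes exactly $k+d$ labels with three or more rounds of labelling, and exactly $k+2d-2$ with two rounds. No fixed number suffices for a uniformly sampled pilot followed by one round of selection. The underlying bounds hold for the A-, D-, E- and T-criteria and for a broad class of covariate distributions. For normal covariates we also construct asymptotically D-optimal subdata explicitly, and show that existing information-based algorithms generically have vanishing efficiency even with a perfect pilot. Without any pilot, $3d-2$ labels are necessary and sufficient for the minimax risk to decay exponentially in the range of the covariates.

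**Keywords:** Adaptive design, Information matrix, Massive data, Pilot sample, Poisson regression

## 1 Introduction

Massive data sets often contain far more covariate vectors than one can afford to label or analyze. A small part must then be chosen, and the choice determines how precisely the model can be fitted.

Random subsampling with optimized probabilities is available for generalized linear models (Ai et al., 2021), including the case of expensive responses (Zhang et al., 2021). Information-based optimal subdata selection (IBOSS) instead chooses points deterministically. It was introduced for linear regression (Wang et al., 2019) and extended to logistic regression (Cheng et al., 2020) and general non-linear models (Yu et al., 2023). Yang et al. (2026) compute nearly optimal subdata at a given parameter value. For Poisson regression, locally optimal designs are known on boxes (Russell et al., 2009), on balls (Radloff and Schwabe, 2019), and for subsampling with one covariate (Reuter and Schwabe, 2024).

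Our question comes from two observations of Yu et al. (2023). Their Example 4 argues that, in Poisson regression, subdata of fixed size carry unbounded information as $N$ grows. Their Remark 3 notes that only the selected points need labels. However, the selection depends on the parameter, and their theory treats the pilot estimate as given. When the number of labels is fixed, those spent on the pilot cannot be neglected. *How many more labels does a statistician need than an oracle who knows the parameter?*

We know of no earlier result that gives an exact finite answer. Sequential and two-stage procedures are known to be efficient when the number of labels grows (Chaudhuri and Mykland, 1993; Chaudhuri et al., 2015). A recent analysis of pilot sizes for random subsampling (arXiv:2612.11341) leads to a pilot that increases with the budget.

This paper makes three contributions. First, we show that the answer is exactly $d$ labels, or $2d-2$ if the pilot must be labelled in one batch. The lower bounds cover all adaptive and randomized rules. Second, we find the information of the oracle, with its constant, for normal covariates and every subdata size $o(N)$. An explicit rule attains it, while the algorithms of Yu et al. (2023) generically do not. Third, we determine the best error exponent available without a pilot.

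Three ideas are borrowed. The shape of the optimal subdata, a pole together with a regular simplex, is that of Radloff and Schwabe (2019). The pairs of opposite directions behind the number $2d-2$ appear in the study of injective ReLU layers by Puthawala et al. (2022). The threshold $3d-2$ rests on a lemma of Gale (1956).

Section 2 describes the setting and Section 3 studies the oracle. Section 4 gives the algorithms, Section 5 their optimality, and Section 6 some numerical values. All proofs are in the Appendix.

## 2 The framework

Let $x_1,\dots,x_N\in\mathbb R^p$ be independent and identically distributed, with $p\ge2$ fixed, and put $d=p+1$. Given the covariates, the responses are independent with
$$y_i\sim\mathrm{Poisson}(\nu_i),\qquad \nu_i=\exp(\alpha+x_i^{\mathrm T}\beta).$$
The parameter is $\theta=(\alpha,\beta^{\mathrm T})^{\mathrm T}$, and we assume $\beta\neq0$. Write $f_i=(1,x_i^{\mathrm T})^{\mathrm T}$ and $z_i=\nu_i^{1/2}f_i$. The information of the subdata indexed by $S$, evaluated at the true parameter, is
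$$\mathcal I(S)=\sum_{i\in S}z_iz_i^{\mathrm T}.$$

A *rule with budget $n$* sees all covariates and requests the responses, or labels, of $n$ distinct points in successive rounds. The points of a round, and their number, may depend on the covariates, on independent randomization, and on the labels from earlier rounds. The rule may know the covariate distribution. Pilot labels count toward the budget.

We assume that the covariate cloud has a limit shape, as in Davis et al. (1988).

**Assumption 1** There are constants $R=R_N\to\infty$ and $\eta=\eta_N\to0$ and a compact set $K\subset\mathbb R^p$ such that, with probability tending to one, the Hausdorff distance between $\{x_1/R,\dots,x_N/R\}$ and $K$ is at most $\eta^2$. The set $K$ is the closure of its interior, and its interior contains the origin.

We enlarge $\eta$ if necessary so that $\eta^2\ge1/R$. We also fix $\rho>0$ such that $K$ contains the centered ball of radius $2\rho$. The lower bound on the cost requires in addition that $K$ has no corners.

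**Assumption 2** No point of $K$ maximizes $u\mapsto u^{\mathrm T}v$ over $K$ for two different unit vectors $v$.

**Example 1** For $x\sim N(\mu,\Sigma)$ with $\Sigma>0$, both assumptions hold with $R=\sqrt{2\log N}$, $\eta^2=(1+\|\mu\|)/R$ and $K=\{u:u^{\mathrm T}\Sigma^{-1}u\le1\}$. This classical fact follows from Lemma A.2 with $k=1$.

**Example 2** Let $\|\cdot\|_K$ be the gauge of a convex body $K$ with the origin in its interior. Suppose that $x$ has density $\exp\{-(1+o(1))\|x\|_K^\gamma\}$ as $\|x\|\to\infty$, where $\gamma>0$, and put $R=(\log N)^{1/\gamma}$. For each closed ball $B$ in the interior of $K$, the set $RB$ has probability at least $N^{-1+c}$ for some $c>0$. The complement of $(1+\varepsilon)RK$ has probability $o(1/N)$. Hence Assumption 1 holds, and Assumption 2 holds if $K$ is smooth.

One-sided covariates, such as exponential ones, are not covered.

## 3 Optimality criteria and the oracle

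Let $\psi(M)$ be the harmonic mean, geometric mean, minimum or arithmetic mean of the eigenvalues of $M$. These are the A-, D-, E- and T-criteria, extended by continuity to singular matrices. The oracle with $k$ labels attains
$$\psi_k^*=\max_{|S|=k}\psi(\mathcal I(S)),$$
and we set $\psi_k^*=0$ for $k\le0$. The efficiency of $S$ is $\psi(\mathcal I(S))/\psi^*_{|S|}$.

For normal covariates the oracle solves a design problem on the paraboloid
$$\mathcal P=\{(s,w)\in\mathbb R\times\mathbb R^{p-1}:\|w\|^2\le2s\}.$$
For points $(s_i,w_i)$, define
$$J=\sum_ie^{-s_i}(1,s_i,w_i^{\mathrm T})^{\mathrm T}(1,s_i,w_i^{\mathrm T}).\tag{1}$$
Let $D_k$ be the supremum of $(\det J)^{1/d}$ over all choices of $k$ points of $\mathcal P$, with repetitions allowed. The *basic design* consists of the $d$ points
$$(0,0),\ (d/p,w_1),\ \dots,\ (d/p,w_p),\tag{2}$$
where $w_1,\dots,w_p$ are the vertices of a centered regular simplex with $\|w_j\|^2=2d/p$.

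**Theorem 1** *Let $x\sim N(\mu,\Sigma)$ and $d\le k=o(N)$. Put*
$$\sigma^2=\beta^{\mathrm T}\Sigma\beta,\qquad L=\sqrt{2\log(N/k)},\qquad\Lambda=\exp(\alpha+\mu^{\mathrm T}\beta+\sigma L).$$
*Under the D-criterion,*
$$\psi_k^*=\{1+o_P(1)\}\,D_k\,\Lambda\,\sigma^{-1}(L^{p-1}\det\Sigma)^{1/d}.\tag{3}$$
*The constants satisfy $0=D_{d-1}<D_d<D_{d+1}<\cdots$ and*
$$D_k\le\frac ke\left\{\frac1p\Big(\frac2{p-1}\Big)^{p-1}\right\}^{1/d}.\tag{4}$$
*If $d$ divides $k$, then $k/d$ copies of the basic design give equality in (4).*

We compare this benchmark with three procedures of Yu et al. (2023). Let $Z$ have rows $z_i^{\mathrm T}$. The procedure oD keeps the smallest and largest entries of each column of $Z$. The procedure oDsvd does the same for the left singular vectors of $Z$, and oTsvd keeps the rows of largest leverage.

**Theorem 2** *Let $x\sim N(\mu,\Sigma)$ and $d\le n=o(N)$. Suppose that $n$ points are selected, using the true parameter as the pilot, by one of the following:*

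*(a) oD, where $\Sigma\beta$ has no zero entry;*

*(b) oDsvd, where $E(z_1z_1^{\mathrm T})$ has distinct eigenvalues and no eigenvector orthogonal to $(0,\beta^{\mathrm T}\Sigma)^{\mathrm T}$;*

*(c) oTsvd.*

*Then the D-efficiency is $O_P(\{\log(N/n)\}^{-1/2})$, and the A- and E-efficiencies are $O_P(\{\log(N/n)\}^{-1})$.*

The reason is that the factor $\nu_i^{1/2}$ dominates every column, so the informative extremes of different columns fall in one small cluster. The basic design gives up a constant factor in the mean count to gain a spread of order $\sqrt L$.

## 4 The proposed method

A count observed at distance of order $R$ from the origin is typically either zero or exponentially large. In the second case its logarithm measures $x_i^{\mathrm T}\beta$ up to the bounded offset $\alpha$. Thus $p$ large counts determine $\beta$ to order $1/R$, and one preliminary label tells us where to find them. The intercept multiplies all information matrices by the same number, so the pilot need not estimate it.

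Let $v_1,\dots,v_p$ be a uniformly random orthonormal basis. If a linear system below is singular, set $\tilde\beta=0$.

**Algorithm 1** (three rounds)

1. Label the point nearest to $\rho Rv_1$. Put $v=v_1$ if its count is positive and $v=-v_1$ otherwise.
2. Label the points nearest to $\rho Rv$ and to $\rho R(v+\eta v_j)$, $j=2,\dots,p$. The first of these is already labelled if $v=v_1$. Solve $x_i^{\mathrm T}\tilde\beta=\log(1+y_i)$ on these $p$ points.
3. Let $n_0$ be the number of labels used so far. Label a set $\hat S$ of $n-n_0$ further points that maximizes $\psi(\tilde{\mathcal I}(S))$, where $\tilde{\mathcal I}(S)=\sum_{i\in S}e^{x_i^{\mathrm T}\tilde\beta}f_if_i^{\mathrm T}$. Return the maximum likelihood estimator $\hat\theta$ based on $\hat S$.

**Algorithm 2** (two rounds)

1. Label the $2p$ points nearest to $\pm\rho Rv_j$, $j=1,\dots,p$. From each pair keep the point with the larger count, and solve $x_i^{\mathrm T}\tilde\beta=\log(1+y_i)$ on the $p$ points kept.
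2. Perform step 3 of Algorithm 1.

The last step is a combinatorial search. For normal covariates and the D-criterion, it can be replaced by the following explicit rule.

**Algorithm 3** Suppose that $\tilde\beta$ is given and that $k$ further points are wanted, with $k/d$ an integer.

1. Put $\tilde\sigma^2=\tilde\beta^{\mathrm T}\Sigma\tilde\beta$ and $L=\sqrt{2\log(N/k)}$. Take an orthogonal matrix $\tilde Q$ with first column $\Sigma^{1/2}\tilde\beta/\tilde\sigma$.
2. For each point $(s,w)$ in (2), select the $k/d$ unused data points nearest to
$$\mu+\Sigma^{1/2}\tilde Q\,\big(L-s/\tilde\sigma,\ \sqrt{L/\tilde\sigma}\,w^{\mathrm T}\big)^{\mathrm T}.$$

**Remark 1** Either pilot followed by Algorithm 3 computes the distances from all data points to $O(d)$ targets. The selection therefore takes $O(Nd^2)$ time, as does oDsvd.

## 5 Asymptotic Analysis

The first result shows that the pilot labels are the only loss. It requires $u\mapsto u^{\mathrm T}\beta$ to have a unique maximizer over $K$. This holds for every $\beta\ne0$ in Example 1. It holds for almost every $\beta$ in general, because the support function of $K$ is differentiable almost everywhere.

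**Theorem 3** *Suppose that Assumption 1 holds and that $u^{\mathrm T}\beta$ has a unique maximizer over $K$. Fix $n\ge2d$ for Algorithm 1, or $n\ge d+2p$ for Algorithm 2. For each of the four criteria,*
$$\psi(\mathcal I(\hat S))/\psi^*_{n-n_0}\to1\quad\text{in probability}.$$
*For Algorithm 1, $n_0$ equals $p$ or $p+1$, each with probability tending to $1/2$. For Algorithm 2, $n_0=2p$ with probability tending to one. Under the A-, D- or E-criterion, moreover,*
$$\mathcal I(\hat S)^{1/2}(\hat\theta-\theta)\to N(0,I_d)\quad\text{in distribution}.$$

**Remark 2** One more label removes the uniqueness condition and allows $n$ to grow. In step 2 of Algorithm 1, also label the point nearest to $\rho Rv/2$, and solve $f_i^{\mathrm T}\tilde\theta=\log(1+y_i)$ on the resulting $d$ points. Appendix A.4 shows that $\max_{i\le N}|f_i^{\mathrm T}(\tilde\theta-\theta)|=o_P(1)$. The information at $\tilde\theta$ is then within a factor $1+o_P(1)$ of $\mathcal I(S)$ in the Loewner order, simultaneously for all $S$.

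The next theorem shows that none of the numbers in Theorem 3 can be improved, including the probability $1/2$. A rule could be tailored to one value of $\beta$, so the statement averages over $\beta$.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold. Fix $n\ge d$, $\tau>0$ and $\alpha$, and let $\beta\sim N(0,I_p)$ be independent of the covariates. Let $S$ be the set of all points labelled by an arbitrary rule with budget $n$, which may depend on $N$ and $\alpha$. For each of the four criteria, the following hold as $N\to\infty$.*

*(a) With any number of rounds,*
$$P\{\psi(\mathcal I(S))>\psi^*_{n-p}+\tau\psi_n^*\}\to0,\qquad\limsup P\{\psi(\mathcal I(S))>\psi^*_{n-p-1}+\tau\psi_n^*\}\le\tfrac12.$$

*(b) With two rounds,*
$$\limsup P\{\psi(\mathcal I(S))>\psi^*_{n-2p}+\tau\psi_n^*\}\le\tfrac12.$$

*(c) With one round, or with two rounds of which the first is a simple random sample, $\psi(\mathcal I(S))/\psi_n^*\to0$ in probability.*

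Say that a rule *matches the oracle of size $k$* if $\psi(\mathcal I(S))\ge\{1-o_P(1)\}\psi_k^*$ for every $\theta$ with $\beta\ne0$. Since the constants $D_k$ increase strictly, the two theorems answer our question.

**Corollary 5** *For normal covariates, the D-criterion and fixed $k\ge d$, the smallest budget that matches the oracle of size $k$ is as follows.*

| Rules allowed | Smallest budget |
|---|---|
| Three rounds, or fully sequential | $k+d$ |
| Two rounds | $k+2d-2$ |
| Two rounds with a uniformly sampled pilot | no fixed budget |
| One round | no fixed budget |

The same small pilots suffice when the subdata size grows.

**Proposition 6** *Let $x\sim N(\mu,\Sigma)$, and let $k=o(N)$ be a positive multiple of $d$. With the pilot of Algorithm 1 or 2, the $k$ points selected by Algorithm 3 have D-efficiency tending to one in probability.*

Although a one-round rule cannot match the oracle, it can still be very accurate. Fix $0<r_1<r_2$ and let $\Theta=\{\theta:|\alpha|\le1,\ r_1\le\|\beta\|\le r_2\}$. The minimax risk of a deterministic selection based on the covariates alone is
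$$\mathcal R_n=\min_{|S|=n}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta}E_\theta\big(\|\hat\theta-\theta\|^2\mid x_1,\dots,x_N\big),$$
where $\hat\theta$ uses only the labels in $S$. Define
$$\kappa_n=\max_{u_1,\dots,u_n\in K}\ \min_{\|v\|=1}\ \{\text{the $d$th largest of }u_1^{\mathrm T}v,\dots,u_n^{\mathrm T}v\}.$$

**Theorem 7** *Under Assumption 1, for fixed $n\ge d$,*
$$R^{-1}\log\mathcal R_n\to-r_1\kappa_n\quad\text{in probability}.$$
*Moreover, $\kappa_n>0$ if and only if $n\ge3d-2$. For smaller $n$, there is $c>0$ such that $\mathcal R_n\ge cR^{-2}$ with probability tending to one.*

## 6 Numerical Examples

The values in this section come from the formulas above. We report no simulations.

**Example 3** The normal Poisson experiment of Yu et al. (2023) has $d=7$, $\beta_j=0.25$ and $\Sigma_{uv}=0.5^{|u-v|}$. Here $\sigma=0.9375$, and Theorem 2(a) applies. The asymptotic cost of the pilot is 7 labels with three rounds and 12 with two. The basic design places one seventh of the points where the linear predictor is largest. The other six groups lie $7/(6\sigma)\approx1.24$ standard deviations lower, where the mean count is smaller by the factor $e^{-7/6}\approx0.31$.

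For $N=10^7$ and $k=2500$ we have only $L\approx4.07$. The limits may therefore be approached slowly, and we do not claim that seven pilot labels are adequate at this size.

**Example 4** For two independent standard normal covariates, $\kappa_n=\cos(3\pi/n)$ when $n\ge6$. Equally spaced points on the unit circle attain this value. No larger value is possible, because the arcs $\{v:u_i^{\mathrm T}v\ge\kappa_n\}$ must cover the circle three times. Thus six labels chosen without a pilot leave a risk of at least $c/\log N$, whereas seven give $\exp\{-(r_1\cos(3\pi/7)+o_P(1))\sqrt{2\log N}\}$.

## Appendix A Proofs

Positive constants $c,C,C_1,\dots$ do not depend on $N$. Matrix norms are operator norms.

### A.1 Two lemmas

Put $h=h(\beta)=\max_{u\in K}u^{\mathrm T}\beta$, and let $u_i$ be a point of $K$ nearest to $x_i/R$. Call the $i$th point *$\varepsilon$-useful* if $u_i^{\mathrm T}\beta\ge h-\varepsilon$. Write $S_\varepsilon$ for the set of $\varepsilon$-useful points of $S$.

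**Lemma A.1** *Suppose that Assumption 1 holds, and fix $\theta$, $n$, $k\ge d$ and $\varepsilon>0$. Then*

*(i) $\psi_k^*=\exp\{(h+o_P(1))R\}$;*

*(ii) $\max_{|S|\le n}\{\psi(\mathcal I(S))-\psi(\mathcal I(S_\varepsilon))\}=o_P(\psi_k^*)$.*

*Part (ii) remains true if, on its left side, the $\nu_i$ are multiplied by positive factors that are $O_P(1)$ uniformly in $i$.*

*Proof* On the event in Assumption 1, we have $\|f_i\|\le CR$ and $\nu_i=\exp\{(u_i^{\mathrm T}\beta+o(1))R\}$ uniformly in $i$. This gives the upper bound in (i).

For the lower bound, fix $\varepsilon'>0$ and choose $d$ affinely independent points of $K$ with $u^{\mathrm T}\beta>h-\varepsilon'$. For the nearest data points, the matrix with rows $f_i^{\mathrm T}$ has smallest singular value bounded away from zero. Since $\psi\ge\lambda_{\min}$, we get $\psi_k^*\ge\exp\{(h-\varepsilon'+o(1))R\}$.

For (ii), we use the following inequality for positive semidefinite $M$ and $E$:
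$$\psi(M+E)-\psi(M)\le d\,\|E\|^{1/d}\|M+E\|^{1-1/d}.\tag{A.1}$$
Indeed, adding $E$ raises each ordered eigenvalue by at most $\|E\|$. The minimum and the arithmetic mean rise by at most $\|E\|$. The harmonic mean rises by at most $d\|E\|$, since its partial derivatives sum to at most $d$. The determinant rises by at most $d\|E\|\|M+E\|^{d-1}$, and the $d$th root is subadditive.

With $E=\mathcal I(S\setminus S_\varepsilon)$, inequality (A.1) bounds the left side of (ii) by $\exp\{(h-\varepsilon/d+o_P(1))R\}$. Factors of order $O_P(1)$ do not affect this bound, and (i) completes the proof. □

**Lemma A.2** *Let $g_1,\dots,g_N$ be independent $N(0,I_p)$ vectors, $1\le k=o(N)$ and $L=\sqrt{2\log(N/k)}$. Fix $\zeta,\sigma>0$.*

*(i) With probability tending to one, every point of norm at most $L$ has at least $3k$ of the $g_i$ within distance $4\zeta$.*

*(ii) $E\sum_{i:\|g_i\|>L+\zeta}e^{\sigma(\|g_i\|-L)}\|g_i\|^4=o(k)$.*

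*Proof* Note that $Ne^{-L^2/2}=k$. Take a $\zeta$-net of the ball of radius $L-2\zeta$ with $O(L^p)$ points. The number of $g_i$ within distance $\zeta$ of a net point is binomial with mean at least $cke^{\zeta L}$. By Chebyshev's inequality, it is below $3k$ with probability $O(e^{-\zeta L})$. A union bound proves (i). In polar coordinates, the expectation in (ii) is at most
$$Ck\int_\zeta^\infty(L+t)^{p+3}e^{-(L-\sigma)t}\,dt=o(k).\qquad\square$$

### A.2 Proof of Theorem 1

*The constants.* Put $s_*=d/p$, and let $J_*$ be the matrix (1) of the basic design. We have $\sum_jw_j=0$ and $\sum_jw_jw_j^{\mathrm T}=2ps_*(p-1)^{-1}I_{p-1}$. Hence $J_*$ is block diagonal, and
$$\det J_*=ps_*^2e^{-s_*}\Big(\frac{2ps_*e^{-s_*}}{p-1}\Big)^{p-1}=\Big(\frac de\Big)^d\frac1p\Big(\frac2{p-1}\Big)^{p-1}.$$
For $(s,w)\in\mathcal P$, inverting the two blocks and using $\|w\|^2\le2s$ gives
$$(1,s,w^{\mathrm T})J_*^{-1}(1,s,w^{\mathrm T})^{\mathrm T}\le q(s):=\Big(1-\frac s{s_*}\Big)^2+\frac{e^{s_*}}p\Big\{\frac{s^2}{s_*^2}+(p-1)\frac s{s_*}\Big\}.$$
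The quadratic $q$ satisfies $q(0)=1$ and $q(s_*)=q'(s_*)=e^{s_*}$. By the remainder formula for Hermite interpolation, $e^s-q(s)=e^\xi s(s-s_*)^2/6$ for some $\xi$, and this is nonnegative for $s\ge0$.

Thus $\mathrm{tr}(J_*^{-1}J)\le k$ for any $k$ points of $\mathcal P$. The arithmetic–geometric mean inequality gives $(\det J)^{1/d}\le(k/d)(\det J_*)^{1/d}$, which is (4). Copies of the basic design give equality, so also $D_k\ge ck$ for $k\ge d$.

If $k$ points give a nonsingular $J$, one of them has leverage at least $d/k$. Repeating that point shows $D_{k+1}^d\ge(1+d/k)D_k^d$, which proves strict monotonicity.

*Change of coordinates.* Write $x_i=\mu+\Sigma^{1/2}Qg_i$, where $Q$ is orthogonal with first column $\Sigma^{1/2}\beta/\sigma$. The $g_i$ are standard normal. Define $(s_i,w_i)$ by
$$g_i=\big(L-s_i/\sigma,\ \sqrt{L/\sigma}\,w_i^{\mathrm T}\big)^{\mathrm T}.\tag{A.2}$$
Then $\nu_i=\Lambda e^{-s_i}$ and $f_i=A(1,s_i,w_i^{\mathrm T})^{\mathrm T}$ for a matrix $A$ that does not depend on $i$. Direct calculation gives
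$$\mathcal I(S)=\Lambda AJ(S)A^{\mathrm T},\qquad(\det A)^2=\sigma^{-d}L^{p-1}\det\Sigma,\qquad\|A^{-1}\|=O(L).\tag{A.3}$$
It remains to show that $\max_{|S|=k}\{\det J(S)\}^{1/d}=D_k+o_P(k)$.

*Upper bound.* If $\|g_i\|\le L+\zeta$ and $L$ is large, then $\|w_i\|^2\le2(s_i+2\sigma\zeta)$. Adding $2\sigma\zeta$ to every $s_i$ puts these points in $\mathcal P$ and multiplies $(\det J)^{1/d}$ by $e^{-2\sigma\zeta}$. Any set of at most $k$ such points therefore has $(\det J)^{1/d}\le e^{2\sigma\zeta}D_k$ and $\|J\|\le Ck$.

By Lemma A.2(ii), all the other points together contribute a matrix of norm $o_P(k)$. Apply (A.1) and let $\zeta\downarrow0$.

*Lower bound.* By passing to subsequences, we may assume that $k$ is fixed or that $k\to\infty$. In the first case take a nearly optimal design of $k$ points in $\mathcal P$. In the second take $\lfloor k/d\rfloor$ copies of the basic design.

In either case the distinct design points are fixed, and (A.2) maps them to vectors of norm at most $L+o(1)$. Lemma A.2(i) supplies enough distinct data points within $o_P(1)$ of each. Continuity of (1) completes the proof. □

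For later use, $\lfloor k/d\rfloor$ approximate copies of the basic design give $\lambda_{\min}(J(S))\ge ck$. By (A.3), under the A- and E-criteria,
$$\psi_k^*\ge ck\Lambda/L^2\quad\text{with probability tending to one}.\tag{A.4}$$

### A.3 Proof of Theorem 2

Use the notation of Appendix A.2 with $k=n$. For a generic vector $g$, write $g^{(1)}$ for its first coordinate and $g^\perp$ for the rest. Define $b$ by $NP(g^{(1)}>b)=n$, so that $b=L+o(1)$. Put
$$t=L(b-g^{(1)}),\qquad W(g)=e^{-\sigma t/L}(1+t^2+\|g^\perp\|^2).$$
We first prove that the selected set satisfies
$$\sum_{i\in S}W(g_i)=O_P(n).\tag{A.5}$$

Every selected point is among the $n$ largest or the $n$ smallest values of one of at most $d$ scores of the form $T(g)=e^{-\sigma t/(2L)}H(g)$. In cases (a) and (b), $H$ is constant, or it is affine with bounded coefficients and with the coefficient of $g^{(1)}$ bounded away from zero. In case (c), $H=\|(Z^{\mathrm T}Z/N)^{-1/2}f\|$. In (b) and (c) we use the convergence of $Z^{\mathrm T}Z/N$ to the positive definite matrix $E(z_1z_1^{\mathrm T})$.

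Divide $H$ by $H(be_1)$, which at most exchanges the largest and smallest scores. In all cases, with probability tending to one,
$$|H(g)-1|\le C\|g-be_1\|/L\quad\text{for all }g.\tag{A.6}$$

*Largest scores.* The number of points with $0\le t\le M$ and $\|g^\perp\|\le1$ is binomial, with mean asymptotic to $n(e^M-1)P(\|g^\perp\|\le1)$. For large fixed $M$, it exceeds $n$ with probability arbitrarily close to one. By (A.6), these points have $T\ge e^{-C_1/L}$. Each of the $n$ largest scores then satisfies
$$e^{-C_1/L}\le T(g)\le\exp\Big\{-\frac{\sigma t}{2L}+\frac CL\Big(\frac{|t|}L+\|g^\perp\|\Big)\Big\}.$$
For large $L$ this implies $t\le C_2(1+\|g^\perp\|)$.

The density of $t$, multiplied by $N$, is at most $Cne^{bt/L}$. Since $(b-\sigma)/L\to1$, the expected sum of $W$ over all data points in this region is at most
$$Cn\,E\int_{-\infty}^{C_2(1+\|g^\perp\|)}e^{(b-\sigma)t/L}(1+t^2+\|g^\perp\|^2)\,dt=O(n).$$

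*Smallest scores.* With probability tending to one, at least $n$ points have $\|g\|\le1$, and their scores are at most $Ce^{-\sigma b/2}$. For a small fixed $\delta>0$, points with $\|g-be_1\|\le\delta L$ have scores at least $e^{-\sigma\delta L/2}/2$. So the $n$ smallest scores occur at points with $\|g-be_1\|>\delta L$.

If such a point has $\|g\|\le L+1$, then $g^{(1)}\le(1-\delta^2/2)L+O(1)$, and hence $W(g)=o(1)$. The points with $\|g\|>L+1$ contribute $o_P(n)$ by Lemma A.2(ii). This proves (A.5).

*Conclusion.* By (A.5),
$$\sum_{i\in S}\nu_i\{1+L^2(g_i^{(1)}-b)^2+\|g_i^\perp\|^2\}=O_P(n\Lambda).$$
Hadamard's inequality in the coordinates $(1,g^{(1)}-b,g^\perp)$ gives $\{\det\mathcal I(S)\}^{1/d}=O_P(n\Lambda L^{-2/d})$. By (3), the D-efficiency is $O_P(L^{-(p+1)/d})=O_P(1/L)$.

Next, $g_i^{(1)}-b=a^{\mathrm T}f_i$ for a vector $a$ with $\|a\|\ge cL$. Hence
$$\lambda_{\min}(\mathcal I(S))\le a^{\mathrm T}\mathcal I(S)a/\|a\|^2=O_P(n\Lambda/L^4).$$
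The harmonic mean of the eigenvalues is at most $d\lambda_{\min}$. Comparison with (A.4) gives the remaining claims. □

### A.4 Proof of Theorem 3

*The pilot.* Condition on the basis. Almost surely $v_j^{\mathrm T}\beta\ne0$ for all $j$, and unconditional statements follow by dominated convergence.

In Algorithm 1, the first mean is exponentially large in $R$ if $v_1^{\mathrm T}\beta>0$ and exponentially small otherwise. So $v^{\mathrm T}\beta>0$ with probability tending to one. This gives the limiting law of $n_0$. The $p$ points in step 2 then have $\nu_i\ge e^{cR}$, and
$$\log(1+y_i)=\alpha+x_i^{\mathrm T}\beta+O_P(e^{-cR/2}).\tag{A.7}$$

Their covariate matrix is $\rho R(B+E)$, where $B$ has rows $v^{\mathrm T}$ and $(v+\eta v_j)^{\mathrm T}$, and $\|E\|=O(\eta^2)$. We have $\|B^{-1}\|=O(1/\eta)$ and $B^{-1}\mathbf1=v$. Hence $(B+E)^{-1}\mathbf1=v+O(\eta)$. Since $1/\eta\le\sqrt R$, equation (A.7) yields
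$$\Delta:=R(\tilde\beta-\beta)=O_P(1).\tag{A.8}$$
For Algorithm 2, the points kept satisfy (A.7) with probability tending to one. Their covariate matrix divided by $\rho R$ converges to an orthogonal matrix, so (A.8) holds again.

In Remark 2, the $d\times d$ matrix with rows $(1,x_i^{\mathrm T}/R)$ has an inverse of norm $O(1/\eta)$, by the same perturbation argument. Then (A.7) gives $\max_i|f_i^{\mathrm T}(\tilde\theta-\theta)|=O_P(e^{-cR/2}/\eta)=o_P(1)$.

*The selection.* Let $u_\beta$ be the maximizer of $u^{\mathrm T}\beta$ over $K$, and put $c_N=\exp(\alpha-\Delta^{\mathrm T}u_\beta)$. Then
$$c_Ne^{x_i^{\mathrm T}\tilde\beta}/\nu_i=\exp\{\Delta^{\mathrm T}(x_i/R-u_\beta)\}.$$
These ratios are $O_P(1)$ uniformly in $i$. At $\varepsilon$-useful points, their logarithms are bounded in absolute value by $\|\Delta\|\{r(\varepsilon)+\eta^2\}$, where
$$r(\varepsilon)=\max\{\|u-u_\beta\|:u\in K,\ u^{\mathrm T}\beta\ge h-\varepsilon\}.$$
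By uniqueness and compactness, $r(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

Apply Lemma A.1(ii) to both $\mathcal I$ and $c_N\tilde{\mathcal I}$, compare the two on $S_\varepsilon$ using monotonicity and homogeneity of $\psi$, and let $\varepsilon\downarrow0$. For each fixed $k\ge d$ we obtain
$$\max_{|S|\le k}\big|c_N\psi(\tilde{\mathcal I}(S))-\psi(\mathcal I(S))\big|=o_P(\psi_k^*).\tag{A.9}$$
Pilot points satisfy $\|u_i\|\le\rho+o(1)$, while $h\ge2\rho\|\beta\|$. They are therefore not $\varepsilon$-useful for small $\varepsilon$, and excluding them lowers the oracle's value by $o_P(\psi_k^*)$. Now (A.9), applied to the finitely many possible values $k=n-n_0$, proves the first claim.

*Normality.* For the A-, D- and E-criteria we have $\psi\le\det^{1/d}$. Also $\lambda_{\max}(\mathcal I(\hat S))\le\exp\{(h+o_P(1))R\}$. Lemma A.1(i) and the first claim therefore give $\lambda_{\min}(\mathcal I(\hat S))=\exp\{(h+o_P(1))R\}$.

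Thus $a_i=\mathcal I(\hat S)^{-1/2}f_i$ satisfies $\max_i\|a_i\|=o_P(1)$ and $\sum_{i\in\hat S}\nu_ia_ia_i^{\mathrm T}=I_d$. The log-likelihood ratio at $\theta+\mathcal I(\hat S)^{-1/2}t$ is $t^{\mathrm T}\xi-G(t)$, where
$$\xi=\sum_{i\in\hat S}(y_i-\nu_i)a_i,\qquad G(t)=\sum_{i\in\hat S}\nu_i\big(e^{a_i^{\mathrm T}t}-1-a_i^{\mathrm T}t\big).$$
Uniformly on compact sets, $G(t)=\|t\|^2/2+o_P(1)$. Given the covariates and the pilot, $G$ is the cumulant generating function of $\xi$, so $\xi\to N(0,I_d)$ in distribution. By concavity, the maximizer exists with probability tending to one and equals $\xi+o_P(1)$. □

### A.5 Proofs of Theorem 4 and Corollary 5

We first show that $p-1$ exact linear measurements cannot locate a useful point. The Gaussian conditioning step is standard in information-based complexity (Traub et al., 1988).

**Lemma A.3** *Suppose that Assumption 2 holds, and let $\beta\sim N(0,I_p)$. A procedure observes at most $p-1$ inner products $a_j^{\mathrm T}\beta$, choosing the $a_j$ adaptively, and returns $u\in K$. It may use randomness independent of $\beta$. Then*
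$$P\{u^{\mathrm T}\beta\ge h(\beta)-\varepsilon\}\le\omega(\varepsilon),$$
*where $\omega$ depends only on $K$ and $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

*Proof* After orthogonalizing and adding measurements, we may assume that there are exactly $p-1$ orthonormal vectors $a_j$. By induction, given the first $j$ observations, the projection of $\beta$ on the orthogonal complement of $a_1,\dots,a_j$ is standard normal on that subspace. Hence $\beta=m+\xi w$, where $w$ is a unit vector, $m\perp w$, $\|m\|^2\sim\chi^2_{p-1}$, and $\xi\sim N(0,1)$ is independent of $(m,w,u)$.

For fixed $(m,w,u)$ define
$$\pi_\varepsilon(m,w,u)=P\{u^{\mathrm T}(m+\xi w)\ge h(m+\xi w)-\varepsilon\}.$$
This function is upper semicontinuous, and it decreases to $\pi_0$ as $\varepsilon\downarrow0$. If $m\ne0$, the vectors $m+\xi w$ have distinct directions, so Assumption 2 gives $\pi_0=0$.

By Dini's theorem, $\pi_\varepsilon\to0$ uniformly on the compact set of triples with $1/C\le\|m\|\le C$. The law of $\|m\|$ does not depend on the procedure and has no atom at zero. Letting $C\to\infty$ completes the proof. □

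*Proof of Theorem 4* Generate each $y_i$ from $\nu_i$ and an independent uniform variable by the quantile transform. Given the covariates and these uniform variables, $y_i$ is a function of the single inner product $x_i^{\mathrm T}\beta$.

Fix an integer $M$. Call a labelled point *blind* if at most $p-1$ of the counts from earlier rounds exceed $M$. We claim that
$$P(\text{some blind point is $\varepsilon$-useful})\le n(M+2)^n\omega(\varepsilon).\tag{A.10}$$

To prove this, order the requests within each round by index. Fix $t\le n$ and a word of length $n$ over the alphabet $\{0,1,\dots,M,*\}$ with at most $p-1$ stars. Run the rule, answering its $j$th request with the $j$th letter if that letter is a number, and with the true count if it is a star. Return $u_i$ for the $t$th point requested. This procedure uses at most $p-1$ inner products, so Lemma A.3 applies to it.

Suppose that the $t$th point in the actual run is blind. Record the counts from earlier rounds, replace those above $M$ by stars, and pad with zeros. The run with this word requests the same $t$th point. A union bound over words and positions gives (A.10).

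Outside the event in (A.10), if at least $j$ labelled points are blind, then $|S_\varepsilon|\le n-j$. Lemma A.1 holds for each $\beta$, and hence in probability under the prior. It gives
$$\psi(\mathcal I(S))\le\psi^*_{n-j}+o_P(\psi_n^*).\tag{A.11}$$
It remains to count blind points. Let $q_M$ be the probability that a Poisson variable with mean $e^\alpha$ exceeds $M$.

(a) The first $p$ points are always blind. If the first count is at most $M$, the first $p+1$ points are blind. The first point is independent of $\beta$, so $x_i^{\mathrm T}\beta\le0$ there with probability at least $1/2$. Its count is therefore at most $M$ with probability at least $1/2-q_M$.

(b) Condition on the points of the first round, which are independent of $\beta$ and all blind. If there are at least $2p$ of them, (A.11) applies with $j=2p$. Otherwise, for at least one of $\beta$ and $-\beta$, at most $p-1$ of them have a positive inner product. By symmetry, with probability at least $1/2-nq_M$, at most $p-1$ of their counts exceed $M$. All $n$ points are then blind.

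(c) With one round, all points are blind. In a simple random sample, each count has a distribution that does not depend on $N$. All pilot counts are then at most $M$ with a probability that tends to one as $M\to\infty$, uniformly in $N$. On that event all points are blind.

In each case let $N\to\infty$, then $\varepsilon\downarrow0$, and finally $M\to\infty$. □

*Proof of Corollary 5* Theorem 3 shows that the stated budgets suffice. By Theorem 1, $\psi_j^*/\psi_k^*\to D_j/D_k$ in probability for fixed $j$, where $D_j=0$ for $j<d$. This limit is below one when $j<k$.

A rule that matches the oracle for every $\beta\ne0$ also does so under the normal prior, by dominated convergence. Its budget must be at least $d$. If the budget were smaller than stated, Theorem 4(a) or (b), with $\tau$ small, would give a contradiction. The last two rows follow from Theorem 4(c). □

### A.6 Proof of Proposition 6

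By (A.8) and $R\ge L$, we have $\tilde\beta-\beta=O_P(1/L)$. The angle $\phi$ between $\Sigma^{1/2}\tilde\beta$ and $\Sigma^{1/2}\beta$ is therefore $O_P(1/L)$, and so is $\tilde\sigma-\sigma$.

Neither $\det J(S)$ nor the event in Lemma A.2(i) depends on the choice of the last $p-1$ columns of $Q$. We may thus take $Q$ to be the image of $\tilde Q$ under a planar rotation through $\phi$. In the $g$-coordinates, the target associated with $(s,w)$ has first coordinate
$$(L-s/\tilde\sigma)\cos\phi+O_P(\phi\sqrt L)=L-s/\sigma+o_P(1).$$
Its other coordinates are $\sqrt{L/\sigma}\,w+O_P(1)$, and its norm is $L+o_P(1)$.

By Lemma A.2(i), all points selected for this target lie within $o_P(1)$ of it. Their coordinates (A.2) therefore converge uniformly to $(s,w)$. Hence $J(S)/k\to J_*/d$ in probability, and the result follows from (A.3) and Theorem 1. □

### A.7 Proof of Theorem 7

*The threshold.* We have $\kappa_n\ge0$ because $0\in K$. Gale's lemma (Gale, 1956) states that, for every $j\ge1$, there are $2j+p-1$ unit vectors in $\mathbb R^p$ such that every open hemisphere contains at least $j$ of them. Take $j=d$ and multiply these vectors by $\rho$. By compactness, $\kappa_n>0$ for $n\ge2d+p-1=3d-2$.

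Conversely, take any $n\le3d-3=3p$ vectors, and let $v$ be a unit vector orthogonal to $p-1$ of them. At most $2p+1$ vectors remain. After a change of sign of $v$ if necessary, at most $p$ have a positive inner product with $v$. Hence $\kappa_n=0$.

For the risk bounds we work on the event in Assumption 1.

*Lower bound.* Fix $S$ and $r\in(r_1,r_2)$. There is a unit vector $v$ such that all but at most $p$ points of $S$ satisfy $x_i^{\mathrm T}v\le H$, where $H=(\kappa_n+\eta^2)R$. If $n\le3p$, the preceding argument allows $H=0$.

Choose a unit vector $a\in\mathbb R^d$ orthogonal to the $f_i$ of the exceptional points. Compare $\theta=(0,rv^{\mathrm T})^{\mathrm T}$ with $\theta+ta$, where $t=c_0R^{-1}e^{-rH/2}$. Both lie in $\Theta$ for large $N$. For a small constant $c_0$, their Kullback–Leibler divergence is
$$\sum_{i\in S}\nu_i\big(e^{ta^{\mathrm T}f_i}-1-ta^{\mathrm T}f_i\big)\le Cne^{rH}t^2R^2\le\tfrac12.$$
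Le Cam's two-point inequality gives $\mathcal R_n\ge cR^{-2}e^{-rH}$. This proves the bound for $n\le3p$. Letting $r\downarrow r_1$ gives the lower bound on $R^{-1}\log\mathcal R_n$.

*Upper bound.* Since $\Theta$ is bounded, we may assume $\kappa_n>0$. Fix $0<\varepsilon<\kappa_n/2$. Choose $n$ points of $K$ that attain $\kappa_n$ to within $\varepsilon$ and of which every $d$ are affinely independent. Select the data points nearest to $R$ times these points. For large $N$ and every $\theta\in\Theta$, at least $d$ selected means are at least
$$\ell=\exp\{r_1(\kappa_n-2\varepsilon)R\}.$$

Solve $f_i^{\mathrm T}\hat\theta=\log y_i$ on the $d$ largest counts, taking $\hat\theta=0$ if one of them is zero. Then project $\hat\theta$ on the convex hull of $\Theta$. The matrices of these linear systems have uniformly bounded inverses.

By Chebyshev's inequality, except with probability at most $64n/\ell$, every selected point satisfies $|y_i-\nu_i|\le\max(\nu_i,\ell)/8$. On this event the $d$ largest counts are at least $7\ell/8$. Their means are then at least $3\ell/4$, and $|y_i/\nu_i-1|\le1/6$ at these points. Consequently,
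$$\|\hat\theta-\theta\|^2\le C\sum_{i\in S:\,\nu_i\ge3\ell/4}(y_i/\nu_i-1)^2.$$
The right side has expectation $O(1/\ell)$, and the loss is bounded on the complementary event. Thus $\mathcal R_n\le C/\ell$, and letting $\varepsilon\downarrow0$ completes the proof. □
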